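\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}
\def\eop{\hfill$\Box$\medskip}
\newcommand{\TV}{d_{\rm TV}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bH}{\mathbf H}
\newcommand{\bI}{\mathbf I}
\newcommand{\bS}{\mathbf S}
\newcommand{\bA}{\mathbf A}
\newcommand{\bB}{\mathbf B}
\newcommand{\bV}{\mathbf V}
\newcommand{\bR}{\mathbf R}
\newcommand{\cF}{\mathcal F}

\begin{document}

\title{Multinomial Approximation with $n^{2-\varepsilon}$ Cells for the Squared Sample Correlations of Independent Normal Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
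Consider $n$ observations on $p$ independent normal variables. The empirical likelihood test of complete independence treats the $p(p-1)/2$ squared sample correlations as an independent sample, although for $p\ge n$ their joint law is singular with respect to the law of such a sample. We prove that their histogram over any $K\le n^{2-\varepsilon}$ intervals is nevertheless asymptotically multinomial in total variation, uniformly over all $p$ with $\log p\le n^{\varepsilon/14}$. In this range, every test based on the histogram can be calibrated as if the correlations were independent. The exponent $2$ cannot be raised without excluding some of these dimensions: with $n^{2+\varepsilon}$ equiprobable cells, the distance tends to one when $p$ is a large multiple of $n$. If the labels of the pairs are retained, the squared correlations are asymptotically independent in total variation if and only if $p=o(n^{2/3})$.
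\end{abstract}

\noindent\textbf{Keywords:} Complete independence test; empirical likelihood; high dimension; sample correlation; total variation distance

\section{Introduction}\label{intro}

When many variables are recorded on a modest number of subjects, there are too many pairwise correlations to examine one at a time. It is customary to pool them, or their $P$-values, and to analyze the pool with methods designed for an independent sample. The correlations are dependent, however, and they may far outnumber the data from which they are computed. One would like to know how much of the theory of independent samples survives.

To be specific, let $\mathbf x_k=(x_{k1},\dots,x_{kp})$, $1\le k\le n$, be a random sample from a $p$-dimensional normal distribution with correlation matrix $\boldsymbol\Gamma$. Write $\bar x_i$ for the sample mean of the $i$-th component and
\[
r_{ij}=\frac{\sum_{k}(x_{ki}-\bar x_i)(x_{kj}-\bar x_j)}{\sqrt{\sum_{k}(x_{ki}-\bar x_i)^2\sum_{k}(x_{kj}-\bar x_j)^2}}
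\]
for the sample correlations. The hypothesis of complete independence is
\begin{equation}\label{H0}
H_0:\boldsymbol\Gamma=\bI_p .
\end{equation}

Schott~\cite{Schott} tests \eqref{H0} with $\sum_{i<j}r_{ij}^2$ and proves asymptotic normality when $p$ is proportional to $n$. Chang and Qi~\cite{CQ} allow $p$ to diverge at any rate. Heavy-tailed populations are studied by Chen et al.~\cite{CPW} and Heiny et al.~\cite{HHS}. For the largest correlations, Gumbel and Poisson limits are given by Jiang~\cite{Jiang} and Heiny et al.~\cite{HMY}, and Hansen~\cite{Hansen} bounds the total variation error for finitely many exceedance counts. Cai et al.~\cite{CFJ} find the weak limit of the empirical distribution of the corresponding angles.

Qi and Zhou~\cite{QZ} go further in treating the correlations as data. They list the numbers $(n-1)r_{ij}^2$, $i<j$, as $y_1,\dots,y_N$, where $N=p(p-1)/2$. They regard this list as asymptotically independent and identically distributed (i.i.d.) and apply Owen's empirical likelihood~\cite{Owen} to its mean. They show that the one-sided statistic has the same limit as for i.i.d.\ observations. Their proof is specific to that statistic, and leaves open in what sense the list itself is asymptotically i.i.d.

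A statement that covers all procedures at once calls for the total variation distance. In this distance the entries of a Wishart matrix are approximately independent only for $p=o(n^{1/3})$; see Bubeck et al.~\cite{BDER}, Jiang and Li~\cite{JL} and, for correlation matrices, Mao and Wee~\cite{MW}. For $p\ge n$ there is also an algebraic obstruction, which persists after the list is sorted. The numbers $y_i$ can be arranged, with signs attached to their normalized square roots, into a singular correlation matrix. For an i.i.d.\ sample this has probability zero. In high dimensions, therefore, the i.i.d.\ description can hold only at a finite resolution.

In this paper, we show that it holds at a very fine one. The histogram of $y_1,\dots,y_N$ with up to $n^{2-\varepsilon}$ cells is asymptotically multinomial in total variation, for all $p$ with $\log p\le n^{\varepsilon/14}$. The exponent $2$ is the largest that is valid throughout this range. When $p$ is proportional to $n$, the cells may be so narrow that each contains about $N^{\varepsilon/2}$ of the $N$ correlations. To our knowledge, earlier total variation approximations that cover the bulk of the sample correlations by an independent sample require $p=o(n^{1/3})$.

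The proof replaces rows of the correlation matrix by independent variables. Once enough rows have been replaced, they provide the noise that hides the next replacement. The difficulty is to start, because for large $p$ a single row has too few degrees of freedom to randomize $n^{2-\varepsilon}$ counts. We start with a block of almost $n$ rows, using a random rotation that preserves the correlations within the block. Our second moment formulas in terms of symmetric polynomials are akin to those of Han and Niles-Weed~\cite{HN} for permutation mixtures. The main new ingredient is Lemma~\ref{product}, an inequality for products of complex functions of nearly dependent projections. It rests on the Gaussian H\"older inequality of Chen et al.~\cite{CDP} and on Janson's inequality~\cite{Janson} for entire functions.

Section~\ref{main} states the results and their consequences for testing. Section~\ref{proofs} contains the proofs.

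\section{Main Results}\label{main}

Throughout, the data are normal, \eqref{H0} holds, and $p=p_n\ge2$. Let $y_1^*,\dots,y_N^*$ be independent copies of $y_1$. We write $\TV$ for the total variation distance between two laws, or between the laws of two random vectors.

\subsection{The labelled array}

We begin with the most literal reading of asymptotic independence.

\begin{prop}\label{labelled}
The distance $\TV\big((y_1,\dots,y_N),(y_1^*,\dots,y_N^*)\big)$ tends to $0$ as $n\to\infty$ if and only if $p^3/n^2\to0$. It tends to $1$ if $p^3/n^2\to\infty$.
\end{prop}

\noindent\textbf{Remark.} The proof uses the entropy chain rule, as in Bubeck and Ganguly~\cite{BG}, and a triangle statistic, as in~\cite{BDER}. The same scale appears for random graphs with even connection functions in Bangachev and Bresler~\cite{BB}.

\subsection{Multinomial approximation for the histogram}

Procedures for an i.i.d.\ sample do not use the labels. Partition $[0,\infty)$ into nonrandom intervals $I_1,\dots,I_K$, called cells, which may depend on $n$ and $p$. Put
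\[
\pi_\ell=P(y_1\in I_\ell),\qquad H_\ell=\#\{i:y_i\in I_\ell\},\qquad \bH=(H_1,\dots,H_K).
\]
Let $Q_M$ be the multinomial law with $M$ trials and probabilities $\pi_1,\dots,\pi_K$. Our main result is the following.

\begin{theorem}\label{thm1}
Fix $\varepsilon\in(0,1)$. Then
\[
\sup\ \TV(\bH,Q_N)\to0\qquad\text{as }n\to\infty,
\]
where the supremum is over all $p\ge2$ with $\log p\le n^{\varepsilon/14}$ and all partitions into $K\le n^{2-\varepsilon}$ intervals.
\end{theorem}

No lower bound on the cell probabilities or the expected counts is needed. In the opposite direction we have the next theorem.

\begin{theorem}\label{thm2}
Let $\pi_1=\dots=\pi_K=1/K$. Then $\TV(\bH,Q_N)\to1$ as $n\to\infty$ in each of the following cases:
\begin{enumerate}
\item[(i)] $p/n\to\gamma\in(1,\infty)$ and $\liminf\,(\log K/\log n)>2\gamma^2/(\gamma-1)^2$;
\item[(ii)] $\min(K,N)/(np\log p)\to\infty$.
\end{enumerate}
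\end{theorem}

Taking $\gamma$ large in (i) shows that the exponent $2$ in Theorem~\ref{thm1} cannot be raised. If $p=n^{1+o(1)}$ and $p/(n\log n)\to\infty$, the two theorems locate the transition from distance $0$ to distance $1$ at $K=n^{2+o(1)}$ equiprobable cells. They do not locate it for every individual sequence $p_n$. For example, when $p=n^2$ the range between $n^2$ and $n^3$ cells is left open.

\subsection{Consequences for tests of complete independence}

Under the conditions of Theorem~\ref{thm1}, any test based on $\bH$ that has level $\alpha$ for an i.i.d.\ sample has level $\alpha+o(1)$ under \eqref{H0}, uniformly over all such tests. One example is
\[
2\sum_{\ell=1}^K H_\ell\log\frac{H_\ell}{N\pi_\ell},
\]
the empirical likelihood statistic for the $K-1$ constraints that specify the cell probabilities. Others are Pearson's statistic, the number of empty cells, scan statistics, and data-dependent combinations of these. No limiting distribution is required, since critical values can be computed from $Q_N$.

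For the unrounded values, Theorem~\ref{thm1} gives a strong approximation. Let $U_i$ and $U_i^*$ be the $P$-values of $y_i$ and $y_i^*$, obtained by applying the survival function of $y_1$. Subscripts in parentheses denote order statistics.

\begin{cor}\label{cor1}
Fix $\varepsilon\in(0,1)$, assume $\log p\le n^{\varepsilon/14}$, and put $\eta=n^{-2+2\varepsilon}$. The two samples can be coupled so that, with probability tending to one,
\[
\max_{i\le N}|y_{(i)}-y^*_{(i)}|\le\eta,\qquad
\max_{i\le N}\Big|\frac{U_{(i)}}{U^*_{(i)}}-1\Big|\le\eta,
\]
and
\[
\sup_x\big|\#\{i:y_i\le x\}-\#\{i:y_i^*\le x\}\big|\le 2N\eta+3\log n .
\]
\end{cor}

Thus one coupling matches the bulk and the extremes simultaneously. When $p$ is proportional to $n$, the two normalized empirical processes differ uniformly by $O_P(N^{-1/2+\varepsilon})$.

\section{Proofs}\label{proofs}

Put $m=n-1$. The letters $C,c$ denote positive absolute constants, and $n$ is always large. Under \eqref{H0} we may write $r_{ij}=\langle\bu_i,\bu_j\rangle$, where $\bu_1,\dots,\bu_p$ are independent and uniform on the unit sphere of $\mathbb R^m$. Below, $\bu$ denotes another such vector.

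Fix a partition with all $\pi_\ell>0$. By the histogram of a list of numbers on the scale of $\sqrt m\,r_{ij}$ we mean the cell counts of their squares. Let $\cF$ be the $K$-dimensional space of functions $f:\mathbb R\to\mathbb C$ such that $f(x)$ depends only on the cell containing $x^2$. Its norm is given by $\|f\|^2=E|f(\sqrt m\,r_{12})|^2$, and $\cF_0$ is the orthogonal complement of the constants. All functions in $\cF$ are even.

Let $\Phi\in\cF$ take independent circular complex normal values on the cells, with variances $1/\pi_\ell$. Its coordinates in any orthonormal basis are independent standard complex normal variables. Write $\Phi=\xi+\Phi_0$, with $\xi$ constant and $\Phi_0\in\cF_0$. If two lists $(x_i)$ and $(x_i')$ of length $M$ have histograms $h$ and $h'$, the moments of the complex normal law give
\begin{equation}\label{wick1}
\frac{I(h=h')}{Q_M(h)}=\frac1{M!}\,E\prod_{i=1}^M\Phi(x_i)\overline{\Phi(x_i')} .
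\end{equation}
For a Hermitian form $T$, let $\mathfrak h_s(T)$ be the sum of all monomials of degree $s$ in its eigenvalues. Diagonalizing $T$ gives
\begin{equation}\label{wick2}
E\,T(\Phi)^s=s!\,\mathfrak h_s(T).
\end{equation}

For unit vectors $\bv,\bv'$ with inner product $t$, define a Hermitian form on $\cF_0$ by
\[
T_t(z)=E\,z(\sqrt m\langle\bu,\bv\rangle)\,\overline{z(\sqrt m\langle\bu,\bv'\rangle)} .
\]
Its eigenvalues lie in $[-1,1]$. Let $\|T_t\|_1$ be the sum of their absolute values.

\begin{lemma}\label{trace}
We have $\|T_t\|_1\le\omega(t):=\big(t^2+\frac1{m-4}\big)/(1-t^2)$. If $t$ is distributed as $r_{12}$, then
\begin{equation}\label{omega}
E\tr T_t=0,\qquad E\big[\omega(t)^2(1+\omega(t))^{m/4}\big]\le Cm^{-2}.
\end{equation}
\end{lemma}

\noindent{\it Proof.} We use two classical facts on spherical harmonics~\cite{Muller}. By the Funk--Hecke formula, the form defining $T_t$ is diagonal in the basis of Gegenbauer polynomials, with eigenvalues $P_d(t)$ normalized by $P_d(1)=1$. By Laplace's formula, $P_d(t)=E(t+\ii\sqrt{1-t^2}\,W)^d$, where $W$ has density proportional to $(1-w^2)^{(m-4)/2}$ on $[-1,1]$.

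Restriction to a subspace does not increase the trace norm, and functions in $\cF_0$ are even and centered. Hence
\[
\|T_t\|_1\le\sum_{d\ge1}E\big(t^2+(1-t^2)W^2\big)^d=\frac{E(1-W^2)^{-1}}{1-t^2}-1=\omega(t),
\]
because $E(1-W^2)^{-1}=(m-3)/(m-4)$.

If $\bv,\bv'$ are independent and uniform, then $\langle\bu,\bv\rangle$ and $\langle\bu,\bv'\rangle$ are independent, so $ET_t=0$. The density of $t$ is at most $\sqrt m(1-t^2)^{(m-3)/2}$. The second expectation in \eqref{omega} is therefore at most $C\sqrt m\int(t^2+2/m)^2e^{-mt^2/5}dt\le Cm^{-2}$. \eop

\noindent{\it Proof of Proposition~\ref{labelled}.} Let $p\le m/4$ and $k<p$. Given $\bu_1,\dots,\bu_k$, consider the conditional law of the vector of cells containing $mr_{i,k+1}^2$, $i\le k$. Introducing an independent copy of $\bu_{k+1}$, we find that its expected $\chi^2$ divergence from the product law is
\[
E(1+\tr T_t)^k-1\le k^2E\big[\omega^2(1+\omega)^k\big]\le Ck^2/m^2 .
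\]
Relative entropy is convex and is bounded by the $\chi^2$ divergence. By the chain rule, the discretized array has relative entropy at most $Cp^3/m^2$ with respect to the product law. Pinsker's inequality and refinement of the partition bound the distance in the proposition by $Cp^{3/2}/m$.

For the converse, let $p\ge3$ and $\phi_{ij}=(mr_{ij}^2-1)/\sigma$, where $\sigma^2=2(m-1)/(m+2)$. These variables are standardized and have bounded sixth moments. Also
\[
E(\phi_{13}\phi_{23}\mid\bu_1,\bu_2)=P_2(r_{12})=\lambda\phi_{12},\qquad\lambda=\sigma/(m-1).
\]
Consider $X=\binom p3^{-1/2}\sum_{i<j<k}\phi_{ij}\phi_{jk}\phi_{ik}$. For an independent array it has mean $0$ and variance $1$. For the actual array its mean is $\Delta=\lambda\binom p3^{1/2}$.

Terms with at most one common index are independent, by rotation invariance. Terms with two common indices have covariance at most $\lambda^2E\phi_{12}^4$. Thus $\operatorname{Var}X\le C(1+\Delta^2/p^2)$. If $\Delta\to\infty$, Chebyshev's inequality shows that the distance tends to one. In general, the Cauchy--Schwarz inequality gives $\Delta^2\le C(1+\Delta^2)\TV$, so $\TV\to0$ forces $\Delta\to0$. \eop

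Two more lemmas are needed for Theorem~\ref{thm1}. The first replaces one row.

\begin{lemma}\label{row}
Let $1\le k\le M$ and $\theta=k/M$. Let $\mathcal L$ be the conditional law, given $\bu_1,\dots,\bu_k$, of the histogram of $\sqrt m\,r_{i,k+1}$, $i\le k$, pooled with $M-k$ independent copies of $\sqrt m\,r_{12}$ that are independent of the data. Then $E\,\TV(\mathcal L,Q_M)\le C\theta/m$ in each of the following cases:
\begin{enumerate}
\item[(i)] $k\le m/4$;
\item[(ii)] $\theta\le1/2$, $K\le n^2$ and $\theta K\le m/20$.
\end{enumerate}
\end{lemma}

\noindent{\it Proof.} Apply \eqref{wick1} to two conditionally independent draws from $\mathcal L$, and average over $\bu_1,\dots,\bu_k$ first. By \eqref{wick2},
\[
1+E\chi^2(\mathcal L,Q_M)=\frac1{M!}E\Big[|\xi|^{2(M-k)}\big(|\xi|^2+T_t(\Phi_0)\big)^k\Big]
=\sum_{s=0}^k\frac{\binom ks}{\binom Ms}E\,\mathfrak h_s(T_t).
\]
The term $s=1$ vanishes by \eqref{omega}, and the ratio of binomial coefficients is at most $\theta^s$. In case (i), the bound $|\mathfrak h_s(T_t)|\le\omega^s$ gives $E\chi^2\le\theta^2E[\omega^2(1+\omega)^k]\le C\theta^2/m^2$.

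In case (ii), let $\lambda_i$ be the eigenvalues of $T_t$. Then
\[
\sum_{s\ge2}\theta^s|\mathfrak h_s(T_t)|\le\theta^2\|T_t\|_1^2\prod_i(1-\theta|\lambda_i|)^{-1}\le\theta^2\|T_t\|_1^2\,e^{2\theta\|T_t\|_1}.
\]
We have $\|T_t\|_1\le\min(\omega,K)$, and $P(\omega>1)\le C2^{-m/4}$ by \eqref{omega}. So $E\chi^2\le C\theta^2(m^{-2}+n^4e^{m/10}2^{-m/4})\le C\theta^2/m^2$. Since $\TV\le\sqrt{\chi^2}$, the lemma follows. \eop

For the second lemma, assume $K\le n^{2-\varepsilon}$ and $\log p\le n^{\vartheta}$, where $\vartheta=\varepsilon/14$. Set
\[
a=\lfloor n^{1-9\vartheta}\rfloor,\quad \delta=n^{-4\vartheta},\quad\kappa=n^{-\vartheta},\quad J_0=an^{-3\vartheta},\quad\Lambda=3\log(np).
\]
These satisfy
\begin{equation}\label{scales}
\delta\Lambda+\Lambda^2/m=o(\kappa^2),\quad \sqrt{a/m}=o(\delta),\quad a\Lambda=o(\delta m),\quad J_0=o(a\kappa^2),\quad J_0\to\infty .
\end{equation}
Fix $\rho\in(0,\vartheta/4]$. Constants $C_\rho$ may depend on $\rho$, and $n$ is large in terms of $\rho$ and $\varepsilon$.

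Let $\bS$ be a nonsingular $2a\times2a$ correlation matrix. Let $J$ be the number of its eigenvalues outside $[1-\rho/2,1+\rho/2]$. Let $g$ consist of the first $2a$ coordinates of $\sqrt m\,\bu$, put $x=\bS^{1/2}g$, and define
\[
\psi(f)=E\prod_{k=1}^af(x_k)\prod_{k=a+1}^{2a}\overline{f(x_k)},\qquad f\in\cF .
\]

\begin{lemma}\label{product}
Suppose that $\min_\ell\pi_\ell\ge e^{-\Lambda}$, $\bS\le2(1+\delta)\bI$ and $J\le J_0$. Put $R=n$ if $J=0$, and $R=\kappa/\sqrt J$ otherwise. There is a nonnegative Hermitian form $\Theta$ on $\cF_0$, with $\tr\Theta\le C\rho$, such that for $z\in\cF_0$ and $z_0\in\mathbb C$,
\begin{align}
|\psi(z_0+z)|&\le e^{-ca\kappa^2}\|z_0+z\|^{2a}&&\text{if }\|z\|>\kappa|z_0|,\label{outer}\\
|\psi(1+z)|&\le\exp\big\{C\big(a\Theta(z)+R^{-2}\|z\|^2\big)\big\}&&\text{if }\|z\|\le\kappa .\label{inner}
\end{align}
\end{lemma}

\noindent{\it Proof.} We bound $E\prod_kf_k(x_k)$ for arbitrary $f_1,\dots,f_{2a}\in\cF$ with $\|f_k\|\le2n$. Note that $\|f\|_\infty\le e^{\Lambda/2}\|f\|$ on $\cF$.

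\medskip
\noindent{\it Step 1: from the sphere to a complex normal vector.} For $\re\tau>0$, let
\[
\varphi_\tau(g)=(2\pi\tau)^{-a}e^{-|g|^2/(2\tau)},\qquad g\in\mathbb R^{2a}.
\]
Fourier inversion of the gamma density shows that the density of $g$ is
\[
\frac{\Gamma(m/2)}{\Gamma(m/2-a)(\pi m)^a}\Big(1-\frac{|g|^2}m\Big)_+^{m/2-a-1}=\int_{\mathbb R}w(t)\,\varphi_{1/(1+\ii t)}(g)\,dt,
\]
where
\[
w(t)=\frac{\Gamma(m/2)(m/2)^{1-m/2}}{2\pi}\,\frac{e^{m(1+\ii t)/2}}{(1+\ii t)^{m/2}} .
\]
Stirling's formula gives $|w(t)|\le\sqrt m(1+t^2)^{-m/4}$, and $\int|\varphi_{1/(1+\ii t)}|=(1+t^2)^{a/2}$. By \eqref{scales}, the range $t^2>\rho\delta/2$ contributes to $E\prod_k f_k(x_k)$ at most $e^{-c\rho\delta m}(2ne^{\Lambda/2})^{2a}\le e^{-a}$ in absolute value.

For $t^2\le\rho\delta/2$, write $\varphi_{1/(1+\ii t)}=\varphi_\tau*\varphi_{1-\rho}$ with $\tau=(1+\ii t)^{-1}-(1-\rho)$. Then
\[
\frac1\tau=\frac{\rho-(1-\rho)t^2+\ii t}{\rho^2+(1-\rho)^2t^2}.
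\]
It follows that
\[
|\varphi_\tau|\le e^{2at^2/\rho^2}\varphi_{\rho+\nu},\qquad\text{where}\quad 0\le\nu=\frac{(1-\rho)t^2}{\rho-(1-\rho)t^2}\le\frac{2t^2}\rho\le\delta .
\]

Let $\varphi$ be the standard normal density on $\mathbb R$. The Segal--Bargmann transform of $f$ is the entire function $\tilde f(\zeta)=\int f(s)\varphi(s-\zeta)\,ds$. Put
\[
\bB=\big(\bI-(1-\rho)\bS\big)_+,\qquad\bA=\bB+(1+\nu)\bS-\bI,
\]
where the subscript denotes the positive part of a symmetric matrix. Let $\alpha\sim N(0,\bA)$ and $\beta\sim N(0,\bB)$ be independent, and put $\zeta_k=\alpha_k+\ii\beta_k$.

Since $\|\bB\|<1$, the function $s\mapsto E\prod_k\varphi(s_k-\ii\beta_k)$ is the $N(0,\bI-\bB)$ density, and the integrals converge absolutely. The covariance $(1-\rho)\bS$, which comes from $\varphi_{1-\rho}$, is the sum of $\bI-\bB$ and the nonnegative matrix $\bA-(\rho+\nu)\bS$. We integrate out the component with covariance $\bI-\bB$ by the identity just stated, and then take absolute values. Because $a=o(m)$, the integral of $|w(t)|e^{2at^2/\rho^2+a\nu}$ over $t^2\le\rho\delta/2$ is at most $C$. Therefore
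\begin{equation}\label{reduce}
\Big|E\prod_kf_k(x_k)\Big|\le C\sup_{0\le\nu\le\delta}e^{-a\nu}\mathcal E(\nu)+e^{-a},\qquad\mathcal E(\nu)=E\prod_k|\tilde f_k(\zeta_k)| .
\end{equation}

\medskip
\noindent{\it Step 2: separation of the coordinates.} The Gaussian H\"older inequality \cite[Theorem 1]{CDP} says the following. If $X\sim N(0,\mathbf C)$ and $\mathbf C\le\operatorname{diag}(q_kC_{kk})$, then for nonnegative functions $G_k$,
\begin{equation}\label{holder}
E\prod_kG_k(X_k)\le\prod_k\big(EG_k(X_k)^{q_k}\big)^{1/q_k}.
\end{equation}

Put $q_k=1/B_{kk}$. Let $\mathbf P$ project onto the eigenvectors of $\bS$ with eigenvalues below $1-\rho/2$, so that $\tr\mathbf P\le J$. Comparing eigenvalues, we get
\[
\bI-(1-\rho)\bS\le\bB\le\bI-\frac{\bS}{2+2\delta},\qquad\bB\le\tfrac32\rho\,\bI+\mathbf P,\qquad\bA\le(1+5\delta)\bI .
\]
Thus $2-2\delta\le q_k\le1/\rho$. Call $k$ \emph{regular} if $q_k\ge1/(2\rho)$. An irregular index has $P_{kk}>\rho/2$, so there are at most $2J/\rho$ of them. Since $A_{kk}=1/q_k+\nu$, we may apply \eqref{holder} first to $\beta$ and then to $\alpha$. This yields
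\begin{equation}\label{sites}
\mathcal E(\nu)\le\prod_kS_k,\qquad S_k=\Big\{E_\alpha\big(E_\beta|\tilde f_k(\zeta_k)|^{q_k}\big)^{1+5\delta}\Big\}^{1/((1+5\delta)q_k)} .
\end{equation}

\medskip
\noindent{\it Step 3: bounds for one coordinate.} We drop the index $k$, so that $\alpha\sim N(0,1/q+\nu)$ and $\beta\sim N(0,1/q)$. Let $\hat f_d$ be the coefficients of $f$ in the orthonormal Hermite basis. Then $\tilde f(\zeta)=\sum_d\hat f_d\zeta^d/\sqrt{d!}$, and only even $d$ occur. Define
\[
[f]_q^q=\frac q{2\pi}\int_{\mathbb C}|\tilde f(\zeta)|^qe^{-q|\zeta|^2/2}\,d^2\zeta .
\]
We have $[f]_2^2=\sum_d|\hat f_d|^2$. Janson's inequality \cite{Janson,Carlen} states that $[f]_q$ is nonincreasing in $q$.

The density of $\sqrt m\,r_{12}$ is $\varphi(s)(1+O(\Lambda^2/m))$ for $s^2\le6\Lambda$, and both laws give mass at most $2e^{-3\Lambda}$ to the complement. So the $\ell$-th cell has normal probability $\pi_\ell(1+O(\Lambda^2/m))$. Consequently,
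\begin{equation}\label{compare}
[f]_2^2=\big(1+O(\Lambda^2/m)\big)\|f\|^2,\qquad|\hat z_0|\le C\Lambda^2m^{-1}\|z\|\quad(z\in\cF_0).
\end{equation}

Let $\|f\|=1$. The quantity $|\tilde f(\alpha+\ii\beta)|e^{-\beta^2/2}$ is the modulus of the Fourier transform of $f(\cdot)\varphi(\cdot-\alpha)$ at $\beta$. This function has $L^1$ norm and total variation at most $CK\|f\|_\infty$. Hence
\begin{equation}\label{crude}
|\tilde f(\alpha+\ii\beta)|\le\frac{e^{2\Lambda}e^{\beta^2/2}}{1+|\beta|},\qquad\sup_\alpha E_\beta|\tilde f(\zeta)|^q\le e^{C_\rho\Lambda}.
\end{equation}
The density of $\alpha$ is at most $e^{q^2\nu\alpha^2/2}$ times the $N(0,1/q)$ density. We use this for $\alpha^2\le C_\rho\Lambda$, with a sufficiently large constant, and use \eqref{crude} elsewhere. This gives
\begin{equation}\label{moment}
\max\Big\{E|\tilde f(\zeta)|^q,\ E_\alpha\big(E_\beta|\tilde f(\zeta)|^q\big)^{1+5\delta}\Big\}\le(1+C_\rho\delta\Lambda)[f]_q^q+n^{-1}\le C_\rho .
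\end{equation}
For $q\ge2$, the last inequality follows from $[f]_q\le[f]_2$. For $2-2\delta\le q<2$, interpolate by H\"older's inequality between the exponents $2$ and $3/2$. The latter receives weight $O(\delta)$, and $[f]_{3/2}\le Ce^{2\Lambda}$ by \eqref{crude}, so $[f]_q\le C$.

\medskip
\noindent{\it Step 4: proof of \eqref{outer}.} By homogeneity, assume that $f=z_0+z$ has norm one. Then $|z_0|^2\le1-\kappa^2/2$. For $d\ge1$, the sum of $\binom di$ over even $i$ is $2^{d-1}$. Since $f$ is even, the Cauchy--Schwarz inequality and \eqref{compare} give
\[
[f]_4^4=\sum_d2^{-d}\Big|\sum_i\binom di^{1/2}\hat f_i\hat f_{d-i}\Big|^2\le\frac{|\hat f_0|^4+[f]_2^4}2\le1-\frac{\kappa^2}5 .
\]
The same holds for $\bar f$. A regular index has $q_k\ge4$, so Janson's inequality, \eqref{moment} and \eqref{scales} give $S_k\le e^{-c\kappa^2}$. For an irregular index, $S_k\le C_\rho$. Thus $\mathcal E(\nu)\le\exp(-ca\kappa^2+C_\rho J)$. Now \eqref{outer} follows from \eqref{reduce} and \eqref{scales}.

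\medskip
\noindent{\it Step 5: \eqref{inner} up to a constant factor.} Define
\[
\Theta(z)=a|\hat z_0|^2+\rho^{-1}\sum_{d\ge2}(6\rho)^d|\hat z_d|^2 .
\]
By \eqref{compare}, $\tr\Theta\le Ca\Lambda^4/m^2+C\rho\le C\rho$.

Let $Z$ be a real standard normal variable. Both $E\tilde z(\zeta)$ and $E\tilde z(\sqrt\nu Z)$ equal $Ez(\sqrt{1+\nu}\,Z)$. Using $2st\le s^2+t^2$ termwise and $\nu=o(1)$, we obtain for every index
\begin{equation}\label{mean}
2|E\tilde z(\zeta)|\le2|\hat z_0|+2\sum_{d\ge2}|\hat z_d|\nu^{d/2}\le\Theta(z)+\frac1a+\frac\nu2 .
\end{equation}
For a regular index, the variances of $\alpha$ and $\beta$ lie in $[\rho,3\rho]$. Their joint density is then at most three times the one in which both variances equal $3\rho$. Hence
\begin{equation}\label{second}
E|\tilde z(\zeta)|^2\le3\sum_d(6\rho)^d|\hat z_d|^2\le3\rho\,\Theta(z).
\end{equation}

Let $f=1+z$ with $\|z\|\le\kappa$, and put $r=\min(q,2)$. For all $w\in\mathbb C$,
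\[
|1+w|^q\le1+q\re w+2q^2|w|^r+C_\rho|w|^q .
\]
Indeed, Taylor's formula applies for $|w|\le1/(2q)$, and the last term dominates otherwise. So $E_\beta|\tilde f|^q\le1+X$, where $X=X_1+X_2$ and
\[
X_1=q\re E_\beta\tilde z,\qquad X_2=E_\beta\big(2q^2|\tilde z|^r+C_\rho|\tilde z|^q\big).
\]
By \eqref{crude}, $(1+X)^{5\delta}\le2$. Considering $X\le1$ and $X>1$ separately, we get
\[
(1+X)^{1+5\delta}\le1+(1+5\delta)X+2\min(X^2,|X|).
\]
Also $\min(X^2,|X|)\le4|X_1|^r+2X_2\le4X_2$, by Jensen's inequality. Taking expectations over $\alpha$ gives
\begin{equation}\label{logS}
\log S_k\le2|E\tilde z|+20q\,E|\tilde z|^r+C_\rho E|\tilde z|^q .
\end{equation}

For a regular index, the second term is at most $60\,\Theta(z)$ by \eqref{second}. The third is at most $C_\rho\kappa^{1/(2\rho)}\le C_\rho n^{-2}$, by \eqref{moment} applied to $z/\|z\|$. For an irregular index, \eqref{moment} and Jensen's inequality bound these two terms by
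\[
C_\rho\|z\|^{2-2\delta}\le C_\rho\big(2\|z\|^2+n^{-2}\big).
\]

Now take $f_k=1+z_k$, where the $z_k\in\cF_0$ all have the same norm and the same value of $\Theta$ as $z$. Combining \eqref{reduce}, \eqref{sites}, \eqref{mean} and \eqref{logS}, and using $C_\rho J\le R^{-2}$, we obtain
\begin{equation}\label{almost}
\Big|E\prod_k(1+z_k(x_k))\Big|\le Ce^{CD(z)},\qquad D(z)=a\Theta(z)+R^{-2}\|z\|^2,
\end{equation}
for $\|z\|\le\kappa$.

If $J=0$, then \eqref{almost} holds for all $\|z\|\le n$. In that case $B_{kk}=\rho$, $\bB\le2\rho\bI$ and $\bA=(\rho+\nu)\bS\le2(\rho+\nu)\bI$. So \eqref{holder} applies to both $\beta$ and $\alpha$ with all exponents equal to $2$. It gives $\mathcal E(\nu)\le\prod_k(E|1+\tilde z_k(\zeta_k)|^2)^{1/2}$, and \eqref{mean} and \eqref{second} suffice. Thus \eqref{almost} is valid for $\|z\|\le\max(\kappa,R)$ in every case.

\medskip
\noindent{\it Step 6: removal of the constant factor.} If $D(z)\ge1$, then \eqref{almost} already implies \eqref{inner}. If $0<D(z)<1$, consider the polynomial
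\[
\Psi(w)=E\prod_{k\le a}\big(1+wz(x_k)\big)\prod_{k>a}\big(1+w\bar z(x_k)\big).
\]
Each $x_k$ is distributed as $\sqrt m\,r_{12}$, so $\Psi(0)=1$ and $\Psi'(0)=0$. On the circle $|w|=D(z)^{-1/2}$ we have $\|wz\|\le R$, and hence $|\Psi(w)|\le C$ by \eqref{almost}. The Schwarz lemma gives $|\Psi(1)-1|\le CD(z)$, which implies \eqref{inner}. \eop

\noindent{\it Proof of Theorem~\ref{thm1}.} Take any admissible sequence of dimensions and partitions. Under either law, all cells with $\pi_\ell<e^{-\Lambda}$ are empty except with probability at most $NKe^{-\Lambda}\le1/n$. Merging each run of such cells into an adjacent larger cell changes the distance by at most $2/n$. We may therefore assume $\min_\ell\pi_\ell\ge e^{-\Lambda}$.

\medskip
\noindent{\it Reduction to one block.} Let $\bH^{(k)}$ be the histogram obtained by keeping the correlations among the first $k$ variables and replacing all others by independent copies. Then $\bH^{(p)}=\bH$, and $\bH^{(1)}$ has law $Q_N$. Put $M_k=N-\binom k2$ and $\theta_k=k/M_k$. Conditioning on $\bu_1,\dots,\bu_k$ gives
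\[
\TV(\bH^{(k+1)},\bH^{(k)})\le C\theta_k/m
\]
whenever Lemma~\ref{row} applies. Since $M_k-M_{k+1}=k$, we have $\sum_k\theta_k\le1+\log N$. Case (i) of that lemma thus gives
\begin{equation}\label{smallp}
\TV(\bH,Q_N)\le C(\log p)/m\qquad\text{for }p\le m/4 .
\end{equation}

Suppose now that $p>m/4$, and put $b=p-a$ and $M=ab$. For $k<b$ we have $\theta_k\le1/a$, and $K/a=o(m)$. Case (ii) gives $\TV(\bH^{(b)},Q_N)\le C(\log p)/m\to0$. It remains to compare $\bH$ with $\bH^{(b)}$.

Let $\bV$ be the $m\times a$ matrix with columns $\bu_{b+1},\dots,\bu_p$, and let $\bR=\bV^{\top}\bV$. Let $\bH_\times$ be the histogram of the $M$ correlations $r_{ij}$ with $i\le b<j$. Define
\[
L(h)=P(\bH_\times=h\mid\bR,\bu_1,\dots,\bu_b)/Q_M(h).
\]
We will show that
\begin{equation}\label{block}
E\sum_hQ_M(h)\,(1-L(h))_+\to0 .
\end{equation}
The sum is the total variation distance between the conditional law of $\bH_\times$ and $Q_M$. So \eqref{block} allows us to replace $\bH_\times$ by a multinomial vector independent of all the other correlations. The entries of $\bR$ are then independent of everything else, and \eqref{smallp} allows us to replace their histogram as well. The result has the law of $\bH^{(b)}$. Thus \eqref{block} implies the theorem.

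\medskip
\noindent{\it Two copies of the block.} The singular values of an $m\times2a$ standard Gaussian matrix are all $\sqrt m+O_P(\sqrt a)$; see~\cite{DS}. By \eqref{scales}, the event $\mathcal G=\{\|\bR-\bI\|\le\delta\}$ has probability tending to one.

Fix a value of $\bR$ for which $\mathcal G$ holds. Given $\bR$, we have $\bV=\mathbf O\bR^{1/2}$, where $\mathbf O$ is a uniformly distributed orthonormal $a$-frame. Let $\bV'=\mathbf O'\bR^{1/2}$ be a conditionally independent copy, and let $\bS$ be the Gram matrix of the $2a$ columns of $(\bV,\bV')$. It is almost surely nonsingular.

Let $s_1\ge\dots\ge s_a$ be the singular values of $\mathbf O^{\top}\mathbf O'$. The eigenvalues of $\bS$ are the numbers $1\pm s_i$, each multiplied by a factor in $[1-\delta,1+\delta]$. In particular $\bS\le2(1+\delta)\bI$, and $J\ge j$ implies $s_{\lceil j/2\rceil}>\rho/4$.

The Gaussian estimate above also gives $Es_1\to0$. So $(s_1^2+\dots+s_i^2)^{1/2}$ has mean at most $\rho\sqrt i/8$ for every $i$. It is a $1$-Lipschitz function of $\mathbf O'$ in the Hilbert--Schmidt norm. By concentration of Haar measure on $SO(m)$ \cite[Theorem 5.17]{Meckes}, such a function exceeds its mean by $s$ with probability at most $e^{-cms^2}$. Hence
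\begin{equation}\label{Jtail}
P(J\ge j\mid\bR)\le e^{-c\rho^2jm},\qquad j\ge1 .
\end{equation}

\medskip
\noindent{\it The second moment.} Let $\bH'_\times$ be formed from $\bV'$ and the same $\bu_1,\dots,\bu_b$. These $b$ vectors are independent, so \eqref{wick1} gives
\[
\mathcal I:=E\Big[\frac{I(\bH_\times=\bH_\times')}{Q_M(\bH_\times)}\,\Big|\,\bV,\bV'\Big]=\frac1{M!}E_\Phi\,\psi(\Phi)^b .
\]
Assume $J\le J_0$. By \eqref{outer} and \eqref{wick2}, the region $\|\Phi_0\|>\kappa|\xi|$ contributes at most
\[
e^{-cM\kappa^2}\binom{M+K-1}M\le e^{-cM\kappa^2}(M+1)^K=o(1),
\]
because $M\kappa^2\ge cn^{2-11\vartheta}$ and $K\log(M+1)\le Cn^{2-13\vartheta}$.

On the complementary region we use \eqref{inner}, homogeneity, and $e^s\le1+2s$ for $0\le s\le1$. They give
\[
|\psi(\Phi)|^b\le\big(|\xi|^2+T(\Phi_0)\big)^M,\qquad T(z)=C\Big(\Theta(z)+\frac{\|z\|^2}{aR^2}\Big).
\]
Here $1/(aR^2)\le n^{-\vartheta}$, so all eigenvalues of $T$ are at most $1/2$ when $\rho$ is small. By \eqref{wick2}, this region contributes at most
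\[
\sum_{s\le M}\mathfrak h_s(T)\le\det(\bI-T)^{-1}\le e^{2\tr T}.
\]
Now $K/(aR^2)$ is $o(1)$ if $J=0$, and is at most $Jn^{1-3\vartheta}$ otherwise. Therefore, uniformly for $J\le J_0$,
\begin{equation}\label{Ibound}
\mathcal I\le\exp\big(C\rho+CJn^{1-3\vartheta}\big)+o(1).
\end{equation}

To handle $J>J_0$, we restrict to $\mathcal T=\{h:Q_M(h)\ge(M+1)^{-2K}\}$. By \eqref{Jtail} and \eqref{Ibound}, on $\mathcal G$ we have
\begin{align*}
E\Big[\sum_{h\in\mathcal T}Q_M(h)L(h)^2\,\Big|\,\bR\Big]
&\le e^{C\rho}\sum_{j\ge0}e^{j(Cn^{1-3\vartheta}-c\rho^2m)}+(M+1)^{2K}e^{-c\rho^2J_0m}+o(1)\\
&=e^{C\rho}+o(1),
\end{align*}
since $J_0m\ge cn^{2-12\vartheta}$.

There are at most $(M+1)^K$ histograms, so $Q_M(\mathcal T)\to1$. We also have $P(\bH_\times\in\mathcal T)\to1$. To see this, condition on $\bV$ and replace the $b$ vectors $\bV^{\top}\bu_i$ one at a time, using Lemma~\ref{row}(i) with $k=a$. This gives $\TV(\bH_\times,Q_M)\le C(\log p)/m$. Expanding the square, we conclude that
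\[
E\Big[I(\mathcal G)\sum_{h\in\mathcal T}Q_M(h)(L(h)-1)^2\Big]\le e^{C\rho}-1+o(1).
\]
By the Cauchy--Schwarz inequality, the upper limit of the left side of \eqref{block} is at most $(e^{C\rho}-1)^{1/2}$. Letting $\rho\downarrow0$ proves \eqref{block}, and with it the theorem. \eop

\noindent{\it Proof of Theorem~\ref{thm2}.} In both cases $p\ge m$ eventually. After a rotation, we may assume that the coordinates of $\bu_i$ beyond the $i$-th vanish for $i\le m$. This leaves $D=mp-m(m-1)/2$ real coordinates.

The histogram is determined by the signs of $2N(K-1)$ quadratic polynomials in these coordinates, and almost surely none of them vanishes. Warren's theorem~\cite{Warren} bounds the number of strict sign patterns of $k\ge D$ polynomials of degree at most $d$ in $D$ variables by $(4edk/D)^D$. Consequently,
\begin{equation}\label{support}
1-\TV(\bH,Q_N)\le\Big(\frac{16eNK}D\Big)^D\max_hQ_N(h).
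\end{equation}
Since $Q_N(h)\le(N/K)^N$, the logarithm of the right side is at most
\begin{equation}\label{count}
D\log(16eN/D)+N\log N-(N-D)\log K .
\end{equation}

In case (i), $(N-D)/N\to(\gamma-1)^2/\gamma^2$ and $\log N\sim2\log n$, so \eqref{count} tends to $-\infty$.

In case (ii), $D\le np=o(N)$. If $K>2N$, then \eqref{count} is at most $Cnp\log p-(N-D)\log2$, which tends to $-\infty$. If $K\le2N$, represent $Q_N$ by $K$ independent Poisson variables of mean $N/K\ge1/2$, conditioned on their sum. This gives $\max_hQ_N(h)\le e\sqrt N\,e^{-K/2}$. The right side of \eqref{support} is then at most $\exp(Cnp\log p-K/2)$, which tends to zero. \eop

\noindent{\it Proof of Corollary~\ref{cor1}.} Let $x_n$ satisfy $P(y_1>x_n)=1/(nN)$. Since $P(y_1>x)\le2e^{-x/2}$, we have $x_n\le2\log(2nN)$. Take $(x_n,\infty)$ as one cell. Cut $[0,x_n]$ at the multiples of $\eta$ and at the points whose $P$-values are integer powers of $1+\eta$. The number of cells is at most $C\eta^{-1}\log(nN)\le n^{2-\varepsilon}$.

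By Theorem~\ref{thm1}, the two histograms can be coupled so that they agree with probability tending to one. Draw each sample from its conditional law given its histogram. With probability tending to one the last cell is empty, and $y_{(i)}$ and $y_{(i)}^*$ lie in the same bounded cell for every $i$. This proves the first two bounds.

On this event, the two counting functions differ by at most the largest cell count. Each bounded cell has probability at most $\eta$. By Chernoff's inequality, its count in the i.i.d.\ sample exceeds $2N\eta+3\log n$ with probability at most $n^{-3}$. A union bound over the cells completes the proof. \eop

\end{document}
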